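# Short Proofs of Exactness and Global Convergence for an Orthonormalization-Free Approach to $\ell_m$-Norm Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hu and Liu proposed a smooth penalty model (PenNM) and a first-order algorithm (PenNMF) for $\ell_m$-norm maximization with orthogonality constraints. Their main results are a first-order equivalence theorem for the model and a global convergence theorem for the algorithm. We give short, self-contained proofs of both, with weaker hypotheses and sharper conclusions. The equivalence follows by evaluating the gradient on a single pair of singular vectors. The convergence rate follows by adding two one-step inequalities, which come from a matrix identity and the concavity of the objective.

**Keywords:** exact penalty; orthogonality constraint; sparse dictionary learning; Stiefel manifold

## 1. Introduction

We study the problem

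$$\min_{W\in\mathbb R^{n\times p}}\ f(W):=-\frac1m\|W^\top Y\|_m^m\qquad\text{s.t.}\quad W^\top W=I_p, \tag{1}$$

where $Y\in\mathbb R^{n\times N}$ is given, $p\le n$, and $m\in(2,4]$. Its feasible set is the Stiefel manifold $\mathcal S_{n,p}$.

Zhai *et al.* [2] and Shen *et al.* [3] use (1) for sparse dictionary learning. Their algorithms exploit the concavity of $f$, as does the generalized power method [4], and compute a polar decomposition at every step. Hu and Liu [1] also apply (1) to dual principal component pursuit. Building on the infeasible methods of [5,6], they avoid orthonormalization through the model PenNM and the algorithm PenNMF.

Their analysis has two main theorems. The first ([1], Theorem 2) says that a stationary point of PenNM is either stationary for (1) or has a small singular value. After five lemmas, its proof has two stages: a bound on the norm of all stationary points, and a trace inequality. The second ([1], Theorem 4) gives the convergence and rate of PenNMF. Its proof uses five more lemmas, including a barrier property of the penalty function, an error bound, and an inexact descent lemma.

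We know of no other proof of these theorems, but there are close arguments for related models. Xiao and Liu [7] prove equivalence for a penalty whose gradient has no Hessian term. They use the same two stages, and obtain the norm bound from the largest singular pair, as [1] does. Gao *et al.* ([5], Lemma 2.4) observe that, in singular coordinates, the diagonal of their approximate gradient carries the factors $\sigma_i^2-1$. We use this observation too.

For convergence, [5,6,8] follow the decrease of a smooth penalty function. Schechtman *et al.* [9] use instead the objective plus a multiple of the unsquared constraint violation. We take from them this merit function and the way its two terms compensate each other. Their Theorem 3 involves Lipschitz constants and a constant stepsize, and it assumes that the iterates stay near the feasible set, which they verify separately for small steps. Cui *et al.* [10] use this merit function on the Stiefel manifold with a safeguarded line search. Recursions for $W^\top W-I_p$ are standard for landing methods; see, for instance, [8,11].

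### 1.1. Contribution

We prove both theorems of [1], and its corollary for $p=1$, keeping their numbers. The simplification has two sources.

First, we test the gradient on the singular pair whose squared singular value is *farthest from one*. For this pair, even the Hessian term is bounded by a multiple of $|\sigma^2-1|$. One scalar inequality then replaces both stages of [1,7] and also gives the corollary. The required penalty parameter drops by a factor of eight, and the bound on $\sigma_{\min}(W^\top W)$ is shown to hold for its square root.

Second, we show that the convergence proof does not need the penalty function. The direction of PenNMF satisfies an exact identity that makes the scheme of [9] applicable. The same identity keeps the iterates near $\mathcal S_{n,p}$, and concavity replaces the descent lemma. No barrier, error bound, or stepsize safeguard is needed. The Lipschitz constant of [1] enters only when we check that our stepsize condition includes theirs.

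### 1.2. Notations and Terminologies

**Norms:** We write $\|\cdot\|_m$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|$ for the entrywise $\ell_m$-norm, the Frobenius norm and the spectral norm, and $\langle X,Z\rangle=\operatorname{tr}(X^\top Z)$. The symbol $\circ$ marks entrywise products and powers, and $\Phi(M)=\frac12(M+M^\top)$. We freely use $\|XZ\|_{\rm F}\le\|X\|_{\rm F}\|Z\|$ and $\|\Phi(M)\|_{\rm F}\le\|M\|_{\rm F}$.

**Shorthand:** We set $\kappa=\|Y\|_{\rm F}^m$ and, at a given point $W$,

$$A=W^\top W,\qquad C=A-I_p,\qquad G=\nabla f(W),\qquad \Lambda=\Phi(W^\top G).$$

We write $C(W)$ when the point needs to be specified.

**Optimality Condition:** A first-order stationary point of (1) is a point with $C=0$ and $G=W\Lambda$. When $C=0$, the second equation is equivalent to the conditions $(I_n-WW^\top)G=0$ and $W^\top G=G^\top W$ used in [1].

## 2. Model Description

This section recalls the penalty model and states its equivalence with (1).

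### 2.1. The Penalty Model

For $\beta>0$, PenNM is the unconstrained minimization of

$$h(W)=f(W)-\frac12\langle C,\Lambda\rangle+\frac\beta6\operatorname{tr}(A^3)-\frac\beta2\operatorname{tr}(A). \tag{2}$$

The associated approximate gradient is

$$D(W)=G-W\Lambda+\beta W(A^2-I_p). \tag{3}$$

Thus $W$ is stationary for (1) exactly when $C=0$ and $D(W)=0$.

Equation (5) of [1] prints $\|W\|_{\rm F}^6$ in place of $\operatorname{tr}(A^3)$. The two agree for $p=1$. For general $p$, the algorithm and the proofs in [1] use the penalty gradient $\beta W(A^2-I_p)$, which belongs to (2). This reading is necessary, since Example 1 below shows that the equivalence theorem is false with the printed term.

### 2.2. Equivalence

We first record the derivatives and their bounds.

**Proposition 1.** *The function $f$ is concave and $C^2$. For all $W,Z\in\mathbb R^{n\times p}$,*

$$-\frac\kappa m\|W\|^m\le f(W)\le0,\qquad \|G\|_{\rm F}\le\kappa\|W\|^{m-1},\qquad \|\nabla^2f(W)[Z]\|_{\rm F}\le(m-1)\kappa\|W\|^{m-2}\|Z\|. \tag{4}$$

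*Moreover,*

$$\nabla h(W)=D(W)-\frac12GC-\frac12\nabla^2f(W)[WC]. \tag{5}$$

**Proof.** The function $|t|^m$ is convex and $C^2$. Differentiating entrywise gives $G=Q(W)$ and $\nabla^2f(W)[Z]=(m-1)Q(Z)$, where

$$Q(Z)=-Y\big(|Y^\top W|^{\circ(m-2)}\circ (Y^\top Z)\big).$$

Both $\|Y^\top W\|_m$ and every entry of $|Y^\top W|$ are at most $\|Y^\top W\|_{\rm F}\le\|Y\|_{\rm F}\|W\|$. This gives (4).

By the product rule, $\langle C,\Lambda\rangle=\langle C,W^\top G\rangle$ has gradient $2W\Lambda+GC+\nabla^2f(W)[WC]$. The gradient of $\operatorname{tr}(A^j)$ is $2jWA^{j-1}$. This gives (5). □

The next two results are proved in Appendix A.

**Theorem 2.** (First-order equivalence) *Let $\beta>\frac{m+2}{2}\kappa$ and $\nabla h(W)=0$. Then either $W^\top W=I_p$ and $W$ is a first-order stationary point of (1), or*

$$\sigma_{\min}(W^\top W)\le\sigma_{\min}(W)\le\frac{(2m+4)\kappa}{\beta}.$$

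**Corollary 3.** (The case $p=1$) *Under the same hypotheses with $p=1$, either $W$ is a first-order stationary point of (1), or $W=0$.*

The hypothesis $\beta\ge(4m+8)\kappa$ of [1] implies ours, so these statements contain Theorem 2 and Corollary 3 of [1].

## 3. Algorithm

### 3.1. Global Convergence

PenNMF is the iteration

$$W^{k+1}=W^k-\eta_kD(W^k),\qquad k=0,1,\dots \tag{6}$$

In [1], its stepsizes are restricted through

$$M_1=\sup_{W_1\ne W_2}\frac{\|\nabla h(W_1)-\nabla h(W_2)\|_{\rm F}}{\|W_1-W_2\|_{\rm F}},$$

with the domain of the supremum left unspecified. We allow any domain that contains a neighborhood of $\mathcal S_{n,p}$. The following theorem is proved in Appendix B.

**Theorem 4.** (Global convergence) *Let $\delta\in(0,\frac13]$, $\beta\ge32\kappa/\delta$ and $\|C(W^0)\|_{\rm F}^2\le\delta/8$. Let $\eta_k\in[\frac12\bar\eta,\bar\eta]$, where $0<\bar\eta\le\frac1{6\beta}$. This last inequality holds in particular when $\bar\eta\le\frac1{2M_1}$.*

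*Then all iterates of (6) satisfy $\|C(W^k)\|_{\rm F}^2\le\delta/8$, and both $C(W^k)$ and $D(W^k)$ tend to zero. Hence the sequence is bounded and each of its cluster points is a first-order stationary point of (1). Moreover, for all $k\ge0$,*

$$\min_{0\le i\le k}\|D(W^i)\|_{\rm F}\le\sqrt{\frac{8\kappa+5\beta\delta}{3\bar\eta(k+1)}}\le\sqrt{\frac{8m\kappa+2\beta\delta}{\bar\eta(k+1)}}. \tag{7}$$

The last expression is the rate in [1]. The statement about cluster points is what the proof in [1] establishes under the name of weak convergence. For a reader who takes that term to mean convergence of the whole sequence, Appendix C proves this as well.

### 3.2. Parameter Settings

Theorem 4 drops the further hypothesis $\beta\ge228m\kappa$ of [1], and its parameters can be computed from the data. For example, if $Y\ne0$ and $W^0$ is feasible, then $\delta=\frac13$, $\beta=96\kappa$ and $\eta_k=\frac1{6\beta}$ are admissible.

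## 4. Examples

Two examples with $n=p=2$ explain the form of our statements. The proofs do not depend on them.

**Example 1.** Take $Y=I_2$, $m=4$ and $\beta\ge(4m+8)\kappa$, and replace $\operatorname{tr}(A^3)$ in (2) by $\|W\|_{\rm F}^6$. The gradient at $W=tI_2$ becomes

$$t\big[3t^2(t^2-1)+\beta(4t^4-1)\big]I_2.$$

The bracket changes sign between $t^2=\frac12$ and $t^2=1$. Hence there is an infeasible stationary point with $\sigma_{\min}(W^\top W)>\frac12\ge(2m+4)\kappa/\beta$.

**Example 2.** Take $Y=(1,0)^\top$, $2<m<3$ and $W=\begin{pmatrix}t&1\\1&s\end{pmatrix}$ with a small fixed $s\ne0$. The $(1,1)$ entry of $\nabla^2f(W)[WC]$ is $-(m-1)|t|^{m-2}(t^3+t+s)$, which is not Lipschitz near $t=0$. The other terms of (5) are $C^1$, so $M_1=\infty$ on every neighborhood of $\mathcal S_{2,2}$. The condition of [1] then admits no positive stepsize, whereas Theorem 4 still applies.

## 5. Conclusions

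The exactness of PenNM reduces to a scalar inequality for one singular value. The convergence of PenNMF reduces to one inequality for the constraint violation and one for the objective. These arguments recover the main theorems of [1] for all $m\in(2,4]$, with smaller penalty parameters and an explicit stepsize.

## Appendix A. Proof for Theorem 2 and Corollary 3

A singular triple $(\sigma,u,v)$ of $W$ consists of $\sigma\ge0$ and unit vectors with $Wv=\sigma u$ and $W^\top u=\sigma v$. We call it *extreme* if $|\sigma^2-1|=\|C\|$. By the singular value decomposition, every $W$ has an extreme triple.

**Lemma A1.** *For every extreme triple of $W$, there is a number $\varepsilon$ such that*

$$u^\top\nabla h(W)v=(\sigma^2-1)\big[\beta(\sigma+\sigma^3)-\varepsilon\big],\qquad |\varepsilon|\le\frac{m+2}2\kappa\|W\|^{m-1}.$$

**Proof.** We have $u^\top W\Lambda v=\sigma v^\top W^\top Gv=\sigma^2u^\top Gv$ and $Cv=(\sigma^2-1)v$. Hence (3) and (5) give

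$$u^\top\nabla h(W)v=(\sigma^2-1)\Big[\beta(\sigma+\sigma^3)-\frac32u^\top Gv\Big]-\frac12u^\top\nabla^2f(W)[WC]\,v.$$

By (4), $|u^\top Gv|\le\kappa\|W\|^{m-1}$. Since $\|WC\|\le\|W\|\,|\sigma^2-1|$, the last term has absolute value at most $\frac{m-1}2\kappa\|W\|^{m-1}|\sigma^2-1|$. Finally, $\frac32+\frac{m-1}2=\frac{m+2}2$. □

**Proof of Theorem 2 and Corollary 3.** If $C=0$, then $D(W)=\nabla h(W)=0$ by (5), so $W$ is stationary for (1). Otherwise an extreme triple has $\sigma\ne1$, and Lemma A1 gives

$$\beta(\sigma+\sigma^3)\le\frac{m+2}2\kappa\|W\|^{m-1}. \tag{A1}$$

Since $1<m-1\le3$, we have $\sigma^{m-1}\le\sigma+\sigma^3$. As $\beta>\frac{m+2}2\kappa$, inequality (A1) therefore rules out $\sigma=\|W\|>0$.

If $p=1$, then $\sigma=\|W\|$, so $W=0$. This proves Corollary 3.

For general $p$, $\sigma>1$ would give $\|W\|^2\le1+\|C\|=\sigma^2$, which is the excluded case. Thus $\sigma<1$, so $\|W\|^2\le1+\|C\|\le2$ and $\|W\|^{m-1}\le4$. Now (A1) gives $\sigma\le(2m+4)\kappa/\beta$. Theorem 2 follows, because $\sigma_{\min}(W)\le\sigma<1$ and $\sigma_{\min}(W^\top W)=\sigma_{\min}(W)^2$. □

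## Appendix B. Proof for Theorem 4

Put $r=\sqrt{\delta/8}$. The hypotheses on $\delta$ and $\beta$ give

$$r\le\frac14,\qquad \kappa\le\frac{\beta r^2}4\le\frac{\beta r}{16}. \tag{A2}$$

We first compare the two stepsize conditions.

**Lemma A2.** *We have $M_1\ge3\beta$. Hence $\bar\eta\le\frac1{2M_1}$ implies $\bar\eta\le\frac1{6\beta}$.*

**Proof.** Take a feasible matrix with first column $u$, and let $W_t$ be obtained by multiplying that column by $t\ge1$. Then $(t,u,e_1)$ is an extreme triple of $W_t$, $\|W_t\|=t$, and $\|W_t-W_1\|_{\rm F}=t-1$. Lemma A1 at $W_t$ and $W_1$, followed by (A2), gives

$$M_1\ge\liminf_{t\downarrow1}\frac{u^\top\big(\nabla h(W_t)-\nabla h(W_1)\big)e_1}{t-1}\ge4\beta-(m+2)\kappa\ge3\beta.\qquad\square$$

The next lemma describes one step of the algorithm.

**Lemma A3.** *Let $\|C\|_{\rm F}\le r$ and $0<\eta\le\frac1{6\beta}$. Write $D=D(W)$ and $W^+=W-\eta D$. Then*

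$$\|C(W^+)\|_{\rm F}\le(1-2\eta\beta)\|C\|_{\rm F}+\eta^2\|D\|_{\rm F}^2\le r, \tag{A3}$$

$$f(W^+)\le f(W)-\eta\|D\|_{\rm F}^2+9\eta\beta^2r\|C\|_{\rm F}. \tag{A4}$$

**Proof.** Define the symmetric matrices $S=\Lambda-\beta C(A+I_p)$ and $B=\beta(A^2+A)-\Lambda$. By (3),

$$D=G-WS,\qquad \Phi(W^\top D)=\Phi(\Lambda-AS)=\Phi(CB). \tag{A5}$$

The eigenvalues of $A$ lie in $[\frac34,\frac54]$. Hence $\|W\|\le\frac98$, $\|A+I_p\|\le\frac94$, and the eigenvalues of $A^2+A$ lie in $[\frac{21}{16},\frac{45}{16}]$. By (4) and (A2), both $\|G\|_{\rm F}$ and $\|\Lambda\|_{\rm F}$ are at most $2\kappa\le\beta r/8\le\beta/32$. Consequently,

$$\beta I_p\preceq B\preceq3\beta I_p,\qquad \|S\|_{\rm F}\le3\beta r,\qquad\|D\|_{\rm F}\le4\beta r. \tag{A6}$$

Expanding $(W^+)^\top W^+$ and using (A5), we obtain

$$C(W^+)=\Phi\big(C(I_p-2\eta B)\big)+\eta^2D^\top D.$$

Since $0\preceq I_p-2\eta B\preceq(1-2\eta\beta)I_p$, the first inequality of (A3) follows. The second holds because $\eta^2\|D\|_{\rm F}^2\le16(\eta\beta r)^2\le2\eta\beta r$, as $\eta\beta r\le\frac1{24}$.

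Concavity of $f$ and (A5) give

$$f(W^+)-f(W)\le-\eta\langle G,D\rangle=-\eta\|D\|_{\rm F}^2-\eta\langle S,\Phi(CB)\rangle.$$

By (A6), $|\langle S,\Phi(CB)\rangle|\le3\beta r\cdot3\beta\|C\|_{\rm F}$. This proves (A4). □

**Proof of Theorem 4.** Lemma A2 proves the claim about $M_1$. By (A3) and induction, $\|C(W^k)\|_{\rm F}\le r$ for all $k$. Put

$$V_k=f(W^k)+5\beta r\|C(W^k)\|_{\rm F}.$$

Add $5\beta r$ times the first inequality of (A3) to (A4). Since $5\beta r\eta_k\le\frac5{24}<\frac14$, we get

$$V_k-V_{k+1}\ge\eta_k\Big(\frac34\|D(W^k)\|_{\rm F}^2+\beta^2r\|C(W^k)\|_{\rm F}\Big). \tag{A7}$$

By (4) and $\|W^k\|^2\le\frac54$, we have $-\kappa\le V_k\le5\beta r^2=\frac58\beta\delta$. Summing (A7) with $\eta_k\ge\bar\eta/2$ gives

$$\sum_{k=0}^\infty\Big(\|D(W^k)\|_{\rm F}^2+\frac43\beta^2r\|C(W^k)\|_{\rm F}\Big)\le\frac{8\kappa+5\beta\delta}{3\bar\eta}.$$

This proves (7) and shows that $D(W^k)\to0$ and $C(W^k)\to0$. By continuity, every cluster point satisfies $C=0$ and $D=0$, and so is stationary for (1). □

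## Appendix C. Additional Convergence Result

This appendix goes beyond what is proved in [1], and nothing above depends on it. It follows the standard finite-length argument [12] and uses one external result.

**Łojasiewicz inequality** [13,14]. *Let $g$ be a $C^1$ function on a bounded open subset of a Euclidean space, definable in the real field expanded by the real power functions. Then there are $c,\rho>0$ and $\theta\in[\frac12,1)$ such that $|g(x)|^\theta\le c\|\nabla g(x)\|$ whenever $|g(x)|<\rho$.*

This is Theorem 1 of Kurdyka [13], applied to $|g|$ on $\{g\neq0\}$. It takes this power form by Miller's theorem [14] that the structure is o-minimal and that its nonzero one-variable germs are asymptotic to multiples of powers.

**Proposition A4.** *Under the hypotheses of Theorem 4, the whole sequence $W^k$ converges to a first-order stationary point of (1).*

**Proof.** Let $V_*=\lim V_k$, $\Delta_k=V_k-V_*\ge0$, and $d_k=(\|D(W^k)\|_{\rm F}^2+\|C(W^k)\|_{\rm F})^{1/2}$. Then $d_k\to0$, and (A7) gives $\Delta_k-\Delta_{k+1}\ge ad_k^2$ for some $a>0$.

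On $\{\|C\|_{\rm F}<\frac12\}$, the map $P(W)=W(W^\top W)^{-1/2}$ is smooth and semialgebraic. So the Łojasiewicz inequality applies to $g(W)=f(P(W))-V_*$. At a feasible $U$, the derivative of $P$ is the orthogonal projector $Z\mapsto Z-U\Phi(U^\top Z)$, and hence $\nabla g(U)=D(U)$.

Put $U^k=P(W^k)$. Since $|\sigma-1|\le|\sigma^2-1|$ for $\sigma\ge0$, we have $\|W^k-U^k\|_{\rm F}\le\|C(W^k)\|_{\rm F}\le d_k^2$. As $f$ and $D$ are $C^1$,

$$\Delta_k=g(U^k)+O(d_k^2),\qquad\|\nabla g(U^k)\|_{\rm F}=O(d_k).$$

Thus $g(U^k)\to0$, and $\Delta_k^\theta\le|g(U^k)|^\theta+O(d_k^{2\theta})=O(d_k)$. For all large $k$ with $d_k>0$, we have $\Delta_k>0$, and concavity of $t^{1-\theta}$ gives

$$\Delta_k^{1-\theta}-\Delta_{k+1}^{1-\theta}\ge(1-\theta)\Delta_k^{-\theta}ad_k^2\ge a'd_k$$

with a constant $a'>0$. Hence $\sum_k\|W^{k+1}-W^k\|_{\rm F}\le\bar\eta\sum_kd_k<\infty$. The sequence therefore converges, and its limit is stationary by Theorem 4. □
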